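# Sharp Rates for the Stability of $K$-Means Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Rakhlin and Caponnetto proved that changing $o(\sqrt n)$ out of $n$ samples has a vanishing effect on the optimal $K$-means clustering. We determine the size of this effect. Consider any compactly supported distribution on a Hilbert space that does not concentrate on hyperplanes. We show that an adversary who changes $r$ samples moves the loss function, the centers and the partition by $O(r/\sqrt n)$ in expectation, while redrawing $r$ samples moves them by $O(\sqrt{r/n})$. No uniqueness, separation or curvature is assumed. Both orders are attained, down to $r=1$, by every such distribution with more than one optimal clustering, and by none with a unique one. Hence $\sqrt n$ is the threshold for adversarial changes, whereas the threshold for resampling is $n$. We also give dimension-free rates for the loss function that require no condition on hyperplanes.

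## 1 Introduction

A common way to validate a clustering is to change part of the data, cluster again, and measure how far the solution has moved [3, 4]. To interpret such a measurement, one needs to know how much movement to expect from $r$ changes among $n$ points, and what this reveals about the distribution.

Rakhlin and Caponnetto [1] gave a qualitative answer for $K$-means in a Euclidean ball. If $r=o(\sqrt n)$, the two loss functions become close in probability, however many minimizers the population objective has. The same holds for the centers if the distribution has a density bounded from below. Their proof rests on a theorem about almost-minimizers over Donsker classes [2], which yields a power rate under additional entropy and strong approximation assumptions. Sharpness of the order $\sqrt n$ is argued in [1] through an example with finite support.

Later work has mostly concerned independent samples. Ben-David et al. [5, 6] related stability to uniqueness of the minimizer and proved the two equivalent for finite supports. Under regularity conditions of the kind used in Pollard's central limit theorem [7], Shamir and Tishby [8] found the limit law of the rescaled instability. Quantitative bounds are also known under margin conditions [9], growth conditions on the risk [10], or separation of the clusters [11]. Closest to our results is the theorem of Rubinstein and Simma [12]. For a *finite* class of classifiers with several risk minimizers, they show that redrawing *one* sample produces instability of order $n^{-1/2}$.

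We find the exact order of instability for every $r$ and for an arbitrary set of two or more minimizers. It is $\min\{1,r/\sqrt n\}$ for adversarial changes and $\sqrt{r/n}$ for resampling (Theorem 4.1). The result covers the two distances studied in [1] and also the distance between partitions, which is the one used in practice. It needs no density and holds in infinite dimension, so it applies to kernel $K$-means.

The argument of [1, 2] uses only that the perturbed solution is an almost-minimizer with tolerance of order $r/n$. We use the fact that this tolerance is proportional to the displacement of the centers. We then show that the empirical objective grows linearly with that same displacement, up to a small error, and compare the two slopes.

## 2 Preliminaries

Let $\mathbb B$ be the closed unit ball of a separable Hilbert space, let $P$ be a probability measure with compact support $\mathcal Z\subseteq\mathbb B$, and let $K\ge2$. A clustering is a tuple $A=(a_1,\dots,a_K)\in\mathbb B^K$. Its cell $V_j(A)$ consists of the points whose nearest center is $a_j$, with ties going to the smallest index. Put
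$$h_A(z)=\min_j\|z-a_j\|^2,\qquad \mathcal H_K=\{h_A:A\in\mathbb B^K\}.$$

We write $Qf=\int f\,dQ$ and identify a finite multiset $S$ with its counting measure, so that $Sf=\sum_{z\in S}f(z)$. For compactly supported $Q$, let $\mathrm{Opt}(Q)$ be the set of minimizers of $Qh_A$. Projecting the centers onto the closed convex hull of the support does not increase the cost, and this hull is compact. So minimizers exist and are optimal among centers anywhere in the space. They satisfy the centroid condition
$$\int_{V_j(A)}(z-a_j)\,dQ(z)=0. \tag{1}$$

Write $\mathcal M=\mathrm{Opt}(P)$, $R_K=\min_APh_A$ and $e(A)=Ph_A-R_K$. Minimizers are counted up to relabeling.

We compare clusterings through their loss functions, centers and partitions:
$$d_h(A,B)=P|h_A-h_B|,\qquad d_c(A,B)=\min_\pi\max_j\|a_j-b_{\pi(j)}\|,$$
$$d_p(A,B)=\min_\pi\sum_jP\big(V_j(A)\setminus V_{\pi(j)}(B)\big),$$
where $\pi$ ranges over permutations. These are bounded pseudometrics. The distance $d_{max}$ of [1] is at most $2d_c$. For $z,a,b\in\mathbb B$,
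$$\big|\|z-a\|^2-\|z-b\|^2\big|\le4\min\{1,\|a-b\|\}, \tag{2}$$
so $d_h\le4d_c$.

Let $\mathrm{Opt}_r(S)$ be the union of $\mathrm{Opt}(T)$ over all multisets $T$ in $\mathbb B$ with $|S\triangle T|\le r$. By (2), for $B\in\mathrm{Opt}_r(S)$ and any $A$,
$$S(h_B-h_A)\le4r\min\{1,d_c(A,B)\}. \tag{3}$$

Fix any measurable choice $A(S)\in\mathrm{Opt}(S)$ depending only on the multiset $S$. Let $Z_0,Z_1,\dots$ be i.i.d. from $P$, and set $S_n=\{Z_1,\dots,Z_n\}$, $P_n=S_n/n$ and $A_n=A(S_n)$. For a distance $d$ and $1\le r\le n$, define
$$\mathrm{Adv}_d(n,r)=\mathbb E\sup_{B\in\mathrm{Opt}_r(S_n)}d(A_n,B),\qquad
\mathrm{Res}_d(n,r)=\mathbb E\,d\big(A_n,A(\{Z_{r+1},\dots,Z_{n+r}\})\big).$$
In the first quantity, an adversary sees the sample and then inserts or deletes up to $r$ points. This is a version of the empirical sensitivity of [13]. The supremum is over sections of an analytic set and so is universally measurable. In the second quantity, $r$ points are redrawn. Both samples there lie in $S_{n+r}$, so by symmetry
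$$\mathrm{Res}_d(n,r)\le2\,\mathbb E\,d(A_n,A_{n+r}). \tag{4}$$

## 3 Uniform Deviations over $\mathcal H_K$

We begin with standard estimates that do not involve the dimension. For a clustering $G$, let
$$\xi_n(G,t)=\sup\{(P-P_n)(h_A-h_B):d_c(A,G)\le t,\ d_c(B,G)\le t\}.$$
Let $\xi_n=\xi_n(0,1)$, which is the supremum over all pairs. The order $K/\sqrt n$ below is due to Biau et al. [14], and the proof follows Maurer [15].

**Lemma 3.1.** *We have $\mathbb E\xi_n(G,t)\le23Kt/\sqrt n$ and $\operatorname{Var}\xi_n\le32/n$. The class $\mathcal H_K$ is $P$-Donsker.*

*Proof.* The contraction inequality of [15] states that, for a 1-Lipschitz $\psi:\mathbb R^K\to\mathbb R$, a class of $\mathbb R^K$-valued functions $f$, and independent random signs,
$$\mathbb E\sup_f\sum_i\epsilon_i\psi(f(z_i))\le\sqrt2\,\mathbb E\sup_f\sum_{i,j}\epsilon_{ij}f_j(z_i).$$
We symmetrize and apply this with $\psi=\min$. For either sign, the expected supremum of $\pm(P-P_n)(h_A-h_G)$ over $d_c(A,G)\le t$ is then at most
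$$\frac{2\sqrt2}n\sum_j\mathbb E\sup_{a\in\mathbb B,\,\|a-g_j\|\le t}\sum_i\epsilon_{ij}\big(\|a\|^2-\|g_j\|^2-2\langle Z_i,a-g_j\rangle\big)\le\frac{8\sqrt2Kt}{\sqrt n}.$$
Adding the two bounds gives the first claim. Replacing one sample changes $\xi_n$ by at most $8/n$, so the Efron–Stein inequality gives the second.

The class $\{\langle a,\cdot\rangle:a\in\mathbb B\}$ is Donsker by the central limit theorem in Hilbert space. Finite sums and minima of bounded Donsker classes are Donsker [16, Section 2.10]. ∎

By (3), every $B\in\mathrm{Opt}_r(S_n)$ satisfies
$$e(B)\le\xi_n+4r/n. \tag{5}$$
Markov's inequality for the square of the right-hand side gives, with an absolute constant $C_0$,
$$\mathbb P(\xi_n+4r/n>s)\le C_0s^{-2}\big(K^2/n+r^2/n^2\big). \tag{6}$$

Our upper bounds will be expressed through
$$\gamma_n=\mathbb E(P-P_n)h_{A_n}\ge0,\qquad \rho_n=\sup_{B\in\mathrm{Opt}_{2\sqrt n}(S_n)}e(B),\qquad \beta_n=\sup_{k\ge n}\big(\gamma_k+\mathbb E\rho_k+1/k\big).$$
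For any fixed $G$ we have $\gamma_n=\mathbb E(P-P_n)(h_{A_n}-h_G)\le\mathbb E\xi_n$. Together with (5), this gives
$$\beta_n\le55K/\sqrt n. \tag{7}$$

## 4 Geometry of $\mathcal H_K$ and Rates of Stability

Set $\kappa=(R_{K-1}-R_K)/5\le1/5$. This number is positive whenever $\mathcal Z$ has at least $K$ points, because adding a new point of $\mathcal Z$ as a center lowers the cost.

**Definition 4.1.** *$P$ is $K$-diffuse if $\kappa>0$ and every closed affine hyperplane has measure either less than $\kappa/K$ or equal to $1$.*

In Euclidean space, every distribution with a density is $K$-diffuse for all $K$. So is the image of a compactly supported density under the feature map of the Gaussian kernel, because affine functions of the features are real-analytic functions of the input. Small atoms are also allowed.

**Theorem 4.1.** *Let $P$ be $K$-diffuse, and let $d$ be any of $d_h,d_c,d_p$.*

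*(i) There is a constant $C=C(P,K)$ such that, for all $1\le r\le n$,*
$$\mathrm{Adv}_d(n,r)\le C\frac r{\sqrt n},\qquad\mathrm{Res}_d(n,r)\le C\sqrt{\frac rn}.$$
*If $\langle v,Z_1\rangle$ has a density bounded by $L$ for every unit vector $v$, then $C$ is bounded by a universal polynomial in $K$ and $L$.*

*(ii) If $P$ has more than one minimizer, there are $c>0$ and $n_0$ such that, for all $n\ge n_0$ and $1\le r\le n$,*
$$\mathrm{Adv}_d(n,r)\ge c\min\Big\{1,\frac r{\sqrt n}\Big\},\qquad\mathrm{Res}_d(n,r)\ge c\sqrt{\frac rn}.$$

*(iii) If the minimizer is unique, then $\mathrm{Adv}_d(n,r)=o(r/\sqrt n)$ and $\mathrm{Res}_d(n,r)=o(\sqrt{r/n})$ as $n\to\infty$, uniformly in $1\le r\le n$.*

Part (i) is proved in Section 5 and the other parts in Section 6. Without a condition on $P$, the centers need not be stable even under $o(\sqrt n)$ changes.

**Example 1.** Let $K=2$ and let $P$ be uniform on the four points $(\pm\frac12,\pm\frac12)$. The minimizers are $G=\{\pm(\frac12,0)\}$ and $G'=\{\pm(0,\frac12)\}$, and $S_nh_G=S_nh_{G'}=n/4$. Two adjacent corners with counts $n_1,n_2$ form a cluster of cost
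$$\frac{n_1+n_2}4-\frac{(n_1-n_2)^2}{4(n_1+n_2)}.$$
Hence $S_nh_{A_n}=n/4-O_P(1)$.

Insert $r$ copies of $(\frac12,0)$, where $r\to\infty$ and $r=o(n)$. The cost of $G$ is unchanged, while every clustering near $G'$ pays at least $r/4$ more. By (5), the new optimum is near $G$ with probability tending to one. The adversary can force $G'$ in the same way. So $\mathrm{Adv}_{d_c}$ and $\mathrm{Adv}_{d_p}$ stay bounded away from zero, however slowly $r$ grows.

The first step towards Theorem 4.1 holds for every $P$. If two distant functions nearly tie on the sample, fresh data will favor one of them and lower the optimal cost. The expected size of this gain is limited by $\gamma_n$. Using extra noise to separate competing minimizers is in the spirit of [17, 2], and the monotonicity used in the proof is known from stochastic programming [18].

**Lemma 4.1.** *For every integer $m\ge1$ there is a function $\Phi_m\ge0$ of $S_n$, with $\mathbb E\Phi_m\le m\gamma_n$, such that simultaneously for all clusterings $B$,*
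$$\frac{\sqrt m}6\,d_h(A_n,B)\le S_n(h_B-h_{A_n})+2m\,|e(B)-e(A_n)|+\Phi_m.$$

*Proof.* Let $U=\{U_1,\dots,U_m\}$ be an independent sample from $P$, and define
$$\Phi_m=S_nh_{A_n}+mPh_{A_n}-\mathbb E_U\min_G(S_n+U)h_G\ \ge0.$$
An average over $k+1$ points is the mean of its leave-one-out averages, so $\mathbb E\min_GP_kh_G$ is nondecreasing in $k$. Hence $\mathbb E\min_G(S_n+U)h_G\ge(n+m)\mathbb EP_nh_{A_n}$, which gives $\mathbb E\Phi_m\le m\gamma_n$.

Write $x_-=\max\{-x,0\}$, and let $\phi$ be bounded with $P\phi=0$. Symmetrization, Khintchine's inequality $\mathbb E|\sum\epsilon_ix_i|\ge(\sum x_i^2/2)^{1/2}$ [19], and the Cauchy–Schwarz inequality give
$$\mathbb E(U\phi)_-=\tfrac12\mathbb E|U\phi|\ge\tfrac14\mathbb E\Big|\sum_i\epsilon_i\phi(U_i)\Big|\ge\frac{\mathbb E\sqrt{U(\phi^2)}}{4\sqrt2}\ge\frac{\sqrt m}6P|\phi|. \tag{8}$$

Let $g=h_B-h_{A_n}$, so that $S_ng\ge0$. Restricting the minimum in $\Phi_m$ to $G\in\{A_n,B\}$ yields
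$$\Phi_m\ge\mathbb E_U(S_ng+Ug)_-\ge\mathbb E_U\big(U(g-Pg)\big)_--S_ng-m|Pg|.$$
Now apply (8), together with $P|g-Pg|\ge P|g|-|Pg|$ and $Pg=e(B)-e(A_n)$. ∎

This already gives a quantitative and dimension-free form of Corollary 4.1 of [1].

**Proposition 4.1.** *There is an absolute constant $C$ such that, for every $P$ and all $1\le r\le n$,*
$$\mathrm{Adv}_{d_h}(n,r)\le C\Big(\frac{Kr}{\sqrt n}\Big)^{1/2},\qquad\mathrm{Res}_{d_h}(n,r)\le CK\sqrt{\frac rn}.$$

*Proof.* For the first bound we may assume $Kr\le\sqrt n$. Lemma 4.1 and (3) give $\mathrm{Adv}_{d_h}(n,r)\le24r/\sqrt m+12\sqrt m\,\beta_n$. Take $m=\lceil r\sqrt n/K\rceil$ and use (7).

For the second bound, let $g=h_{A_{n+r}}-h_{A_n}$ and $X=S_{n+r}-S_n$. Optimality of $A_{n+r}$ gives $S_ng\le-Xg$. By exchangeability and the monotonicity noted above,
$$\mathbb E(-Xg)=r\big(\mathbb EPh_{A_n}-\mathbb EP_{n+r}h_{A_{n+r}}\big)\le r\gamma_n.$$
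Also $\mathbb E|Pg|\le2\beta_n$. Lemma 4.1 with $m=r$ therefore gives
$$\mathbb E\,d_h(A_n,A_{n+r})\le36\sqrt r\,\beta_n. \tag{9}$$
The claim follows from (4) and (7). ∎

## 5 Stability of the Centers and of the Partition

In this section $P$ is $K$-diffuse. Lemma 5.1 of [1] bounds the distance between centers by a power of $d_h$ whose exponent deteriorates with the dimension. We need a linear bound. The first ingredient is that good clusterings have no negligible cells.

**Lemma 5.1.** *If $e(A)\le\kappa$, then $P(V_j(A))\ge\kappa$ and $\|a_j-a_k\|\ge\kappa$ for all $j\ne k$. If also $\xi_n\le\kappa$, then $P_n(V_j(A))\ge3\kappa/4$.*

*Proof.* Form $A'$ by replacing $a_j$ with a copy of $a_k$. Then $P(h_{A'}-h_A)\ge R_{K-1}-R_K-\kappa=4\kappa$, and so $P_n(h_{A'}-h_A)\ge4\kappa-\xi_n$. By (2), $h_{A'}-h_A\le4\min\{1,\|a_j-a_k\|\}\mathbf 1_{V_j(A)}$. All three claims follow. ∎

Let $\mu_A(z)$ be the difference between the second smallest and the smallest of the numbers $\|z-a_j\|^2$. Optimal clusterings put no mass on the boundaries of their cells [20, Theorem 4.2]. The next lemma makes this quantitative by applying Hartigan's reassignment step (see [21]) to a whole set of points. Unlike the margin condition of [9], which requires a small constant, the resulting bound is automatic.

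**Lemma 5.2.** *Let $Q$ be a compactly supported probability measure on $\mathbb B$. If $A\in\mathrm{Opt}(Q)$ has centers at mutual distances at least $\kappa$, then $Q(\mu_A\le t)\le4K^2t/\kappa^2$ for all $t\ge0$.*

*Proof.* Fix $j\ne k$ and put
$$W=\{z\in V_j(A):\|z-a_k\|^2-\|z-a_j\|^2\le t\},\qquad v=\int_W(z-a_k)\,dQ.$$
Assign $V_k(A)\cup W$ to the center $a_k+v$, and leave the other assignments unchanged. By (1), the cost increases by at most $tQ(W)-2\|v\|^2+\|v\|^2$. Optimality therefore gives $\|v\|^2\le tQ(W)$.

Every $z\in V_j(A)$ satisfies $\langle z-a_k,a_j-a_k\rangle\ge\|a_j-a_k\|^2/2$, so $\|v\|\ge\kappa Q(W)/2$. Thus $Q(W)\le4t/\kappa^2$. Sum over the pairs $(j,k)$. ∎

The third ingredient is a compactness estimate in the manner of Ehrling's lemma. Set $\eta=\kappa^3/(128K^2)$.

**Lemma 5.3.** *There is $M\ge1$ such that, for every affine function $\ell(z)=\langle v,z\rangle+b$ and every set $V$ with $P(V)\ge\kappa/K$,*
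$$\max_{\mathcal Z}|\ell|\le\eta\|v\|+M\int_V|\ell|\,dP.$$
*Under the density bound in Theorem 4.1(i), one can take $M=10LK^2/\kappa^2$, and $\kappa\ge1/(80L^2K^4)$.*

*Proof.* Suppose no $M$ works. Then there are $\ell_k$ and $V_k$ with
$$\max_{\mathcal Z}|\ell_k|=1,\qquad\|v_k\|\le1/\eta,\qquad P(V_k)\ge\kappa/K,\qquad\int_{V_k}|\ell_k|\,dP\to0.$$
Along a subsequence, the slopes converge weakly and the intercepts converge. The $\ell_k$ are uniformly Lipschitz, so they converge uniformly on the compact set $\mathcal Z$ to an affine function $\ell$ with $\max_{\mathcal Z}|\ell|=1$. Since $\int_{V_k}|\ell|\,dP\to0$, we have $P(|\ell|\le s)\ge\kappa/K$ for every $s>0$, and hence $P(\ell=0)\ge\kappa/K$. By diffuseness, $\ell$ vanishes on $\mathcal Z$, a contradiction.

Now assume the density bound, which forces $L\ge1/2$. For $v\ne0$ we have $P(|\ell|\le s)\le2Ls/\|v\|$. Integrating over $s$ shows that, whenever $P(V)\ge p$,
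$$\int_V|\ell|\,dP\ge\frac{p^2\|v\|}{4L}. \tag{10}$$
Combined with $\max_{\mathcal Z}|\ell|\le p^{-1}\int_V|\ell|\,dP+2\|v\|$, this gives the value of $M$.

Finally, an optimal $(K-1)$-clustering has a cell $V$ of mass at least $1/K$, with center $a$ say. For a unit vector $v$, (10) gives $y:=\int_V|\langle v,z-a\rangle|\,dP\ge1/(4LK^2)$. Replacing $a$ by the two centers $a\pm yv$ lowers the cost by at least $y^2$. Hence $5\kappa\ge y^2$. ∎

In infinite dimension the term $\eta\|v\|$ cannot in general be dropped, and the slope of an affine function is not controlled by its values on $\mathcal Z$. Optimality of the two clusterings overcomes both difficulties.

**Lemma 5.4.** *Let $C_1=64K^2M/\kappa^3$. If $\xi_n+4r/n\le\kappa$, then every $B\in\mathrm{Opt}_r(S_n)$ satisfies*
$$d_c(A_n,B)\le C_1\big(d_h(A_n,B)+r/n\big).$$

*Proof.* Write $A=A_n$ and $\varepsilon=d_h(A,B)$, and let $B\in\mathrm{Opt}(T)$ with $|S_n\triangle T|\le r$. Since $d_c\le2$, we may assume $M\varepsilon\le\kappa^2/8$.

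By (5) and Lemma 5.1, for each $j$ there is an index $\pi(j)$ with $P(V_j(A)\cap V_{\pi(j)}(B))\ge\kappa/K$. On this intersection, $h_A-h_B$ equals the affine function
$$\ell_j(z)=\|z-a_j\|^2-\|z-b_{\pi(j)}\|^2.$$
Put $D=\max_j\|a_j-b_{\pi(j)}\|$ and $u=\max_j\max_{\mathcal Z}|\ell_j|$. Lemma 5.3 gives
$$u\le2\eta D+M\varepsilon. \tag{11}$$
Each $a_j$ is an average of points of $\mathcal Z$, and $\ell_j(a_j)=-\|a_j-b_{\pi(j)}\|^2$. Hence $D^2\le u\le4\eta+\kappa^2/8<\kappa^2/4$. Since the $a_j$ are $\kappa$-separated, $\pi$ is a permutation.

Let $N$ be the number of points of $S_n$ that lie in $V_j(A)\cap V_{\pi(k)}(B)$ for some $j\ne k$. Such a point $z$ satisfies
$$\mu_A(z)\le\|z-a_k\|^2-\|z-a_j\|^2\le\ell_k(z)-\ell_j(z)\le2u.$$
Lemma 5.2 with $Q=P_n$ gives $N/n\le8K^2u/\kappa^2$.

By (1), the sum of $z-b_{\pi(j)}$ over the points of $S_n$ in $V_j(A)$ equals $nP_n(V_j(A))(a_j-b_{\pi(j)})$. The same sum over the points of $T$ in $V_{\pi(j)}(B)$ is zero. The two sums differ in at most $N+r$ terms, each of norm at most $2$. By Lemma 5.1 and (11),
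$$D\le\frac{4(N+r)}{\kappa n}\le\frac{32K^2u}{\kappa^3}+\frac{4r}{\kappa n}\le\frac D2+\frac{32K^2M}{\kappa^3}\varepsilon+\frac{4r}{\kappa n}.$$
Rearranging and using $d_c(A,B)\le D$ proves the lemma. ∎

*Proof of Theorem 4.1(i).* Below, $C$ denotes quantities bounded by a polynomial in $K$, $1/\kappa$ and $M$. We show that, for all three distances,
$$\mathrm{Adv}_d(n,r)\le Cr\beta_n\quad(r\le\sqrt n),\qquad\mathbb E\,d(A_n,A_{n+r})\le C\big(\sqrt r\,\beta_n+r/n\big)\quad(r\le n). \tag{12}$$
This suffices by (4), (7) and Lemma 5.3, since the adversarial bound is trivial for $r>\sqrt n$.

*Centers and losses.* Let $r\le2\sqrt n$. By (6), the hypothesis of Lemma 5.4 fails with probability at most $C/n$. When it holds, take any $B\in\mathrm{Opt}_r(S_n)$ and put $D=d_c(A_n,B)$. Lemma 5.4, Lemma 4.1 and (3) give
$$\frac{\sqrt m}6\Big(\frac D{C_1}-\frac rn\Big)\le4rD+2m\rho_n+\Phi_m.$$
Choose $m=\lceil48C_1r\rceil^2$, so that $4rD\le\sqrt m\,D/(12C_1)$. Then
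$$D\le\frac{2C_1r}n+12C_1\Big(2\sqrt m\,\rho_n+\frac{\Phi_m}{\sqrt m}\Big).$$
The right-hand side is nonnegative, does not depend on $B$, and has mean at most $Cr\beta_n$. This proves the first bound in (12) for $d_c$, on the larger range $r\le2\sqrt n$.

The second bound for $d_c$ follows from (9) and Lemma 5.4, whose hypothesis fails with probability at most $Cr/n$ by (6). Both bounds pass to $d_h\le4d_c$.

*Partitions.* By (2), $|\mu_A-\mu_B|\le8d_c(A,B)$. Also, if $\mu_A(z)>8d_c(A,B)$, then the centers nearest to $z$ in $A$ and in $B$ correspond under the matching that defines $d_c$. Hence
$$d_p(A,B)\le P\big(\mu_A\le8d_c(A,B)\big). \tag{13}$$
For $A=A_n$, Lemma 5.2 controls the empirical measure of this set. To pass to $P$, we add the test point $Z_0$ to the sample.

Write $S_n^+=S_n+\{Z_0\}$ and $A_n^+=A(S_n^+)$. Let $t\ge0$ be any function of the data that is symmetric in $Z_0,\dots,Z_n$. Exchangeability, Lemmas 5.1 and 5.2, (5) and (6) give
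$$\mathbb P\big(\mu_{A_n^+}(Z_0)\le t\big)=\mathbb E\,\frac{\#\{0\le i\le n:\mu_{A_n^+}(Z_i)\le t\}}{n+1}\le C\big(\mathbb Et+1/n\big). \tag{14}$$

Let $\Delta_r(S)=\sup\{d_c(A(S),B):B\in\mathrm{Opt}_r(S)\}$. Since $\mathrm{Opt}_r(S_n)\subseteq\mathrm{Opt}_{r+1}(S_n^+)$, we have
$$\Delta_r(S_n)\le2\Delta_{r+1}(S_n^+),\qquad d_c(A_n,A_n^+)\le\Delta_1(S_n^+).$$
So (13) gives
$$\mathrm{Adv}_{d_p}(n,r)\le\mathbb P\big(\mu_{A_n}(Z_0)\le8\Delta_r(S_n)\big)\le\mathbb P\big(\mu_{A_n^+}(Z_0)\le24\Delta_{r+1}(S_n^+)\big).$$
In the same way, $\mathbb E\,d_p(A_n,A_{n+r})\le\mathbb P(\mu_{A_n^+}(Z_0)\le t)$ with
$$t=8d_c(A_n^+,A_{n+r}^+)+16\Delta_1(S_n^+)+8\Delta_1(S_{n+r}^+).$$
Both thresholds are symmetric in $Z_0,\dots,Z_n$. Applying (14) and the bounds already proved for $d_c$ gives (12) for $d_p$. ∎

## 6 Sharpness of the Rates

We first collect three facts about the minimizers of a $K$-diffuse $P$. Here $d$ is any of the three distances.

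**Lemma 6.1.**

*(a) If $e(B_k)\to0$, then a subsequence of $B_k$ converges in $d_c$ to an element of $\mathcal M$.*

*(b) If $A\in\mathcal M$ and $d_c(B_k,A)\to0$, then $d(B_k,A)\to0$.*

*(c) If $A,B\in\mathcal M$ and $d(A,B)=0$, then $d_c(A,B)=0$.*

*Proof.* (a) Let $\Pi$ be the projection onto the closed convex hull of $\mathcal Z$. For $z\in\mathcal Z$ we have $\|z-b\|^2\ge\|z-\Pi b\|^2+\|b-\Pi b\|^2$. By Lemma 5.1, $e(B)\ge\kappa\sum_j\|b_j-\Pi b_j\|^2$ whenever $e(B)\le\kappa$. The claim follows from compactness of the hull and continuity of $e$. We also see that optimal centers lie in the hull.

(b) This is clear for $d_h$. For $d_p$, use (13) and Lemma 5.2 with $Q=P$.

(c) For $d_p$, use (1) and the positive mass of the cells. For $d_h$, define $\pi$ and $\ell_j$ as in the proof of Lemma 5.4. Each $\ell_j$ vanishes on a set of mass at least $\kappa/K$, hence on $\mathcal Z$, hence at $a_j$. Thus $a_j=b_{\pi(j)}$ for every $j$, and the $a_j$ are distinct. ∎

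*Proof of Theorem 4.1(iii).* Let $A^*$ be the minimizer and fix $t>0$. By Lemma 6.1(a), there is $s>0$ such that $e(B)\le s$ implies $d_c(B,A^*)\le t$. By (3), (5) and (6), outside an event of probability $O(1/n)$,
$$\rho_n\le\xi_n(A^*,t)+8t/\sqrt n,\qquad(P-P_n)(h_{A_n}-h_{A^*})\le\xi_n(A^*,t).$$
Lemma 3.1 gives $\limsup_n\sqrt n\,\beta_n\le(46K+8)t$. Since $t$ is arbitrary, $\beta_n=o(n^{-1/2})$.

For $r\le\sqrt n$, the adversarial claim now follows from (12). For $\sqrt n<r\le n^{3/4}$, we have $\mathrm{Adv}_d(n,r)\to0$ uniformly, by (5) and Lemma 6.1. For larger $r$, boundedness of $d$ suffices.

For resampling, fix $\tau>0$ and consider the ratio $\mathrm{Res}_d(n,r)/\sqrt{r/n}$. If $r\le\tau n$, it is at most $2C(\sqrt n\,\beta_n+\sqrt\tau)$ by (4) and (12). If $r>\tau n$, it is at most $2\tau^{-1/2}\mathbb E\,d(A_n,A^*)$, which tends to zero. Let $n\to\infty$ and then $\tau\to0$. ∎

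When there are several minimizers, a single sample has influence of order $n^{-1/2}$ on which of them is selected. The next lemma states this in a form that yields both lower bounds.

**Lemma 6.2.** *Suppose $P$ has more than one minimizer. There are $c_1\in(0,1]$ and $\Lambda<\infty$ with the following property. For every large $n$, there are a function $f:\mathbb B^K\to[0,1]$ that is $\Lambda$-Lipschitz for $d$, and a function $\phi$ with $|\phi|\le1$ and $P\phi=0$, such that*
$$\mathbb E\big[f(A_n)\phi(Z_1)\big]\ge c_1/\sqrt n.$$

*Proof.* Take distinct minimizers $G,G'$, and let $c_0=d_h(G,G')/6$. This is positive by Lemma 6.1(c). By (8),
$$\gamma_n\ge R_K-\mathbb E\min\{P_nh_G,P_nh_{G'}\}=\mathbb E\big(P_n(h_G-h_{G'})\big)_-\ge c_0/\sqrt n.$$

Let $\omega_n(t)=\sup\{(P-P_n)(h_A-h_B):d_c(A,B)\le t\}$. The Donsker property gives asymptotic equicontinuity, and $\sqrt n\,\omega_n(t)\le\sqrt n\,\xi_n$ is bounded in $L_2$. We can therefore fix $t>0$ with $\limsup_n\sqrt n\,\mathbb E\omega_n(t)\le c_0/4$.

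There is $s>0$ such that
$$e(B)\le s,\quad A\in\mathcal M,\quad d(A,B)\le2s\quad\Longrightarrow\quad d_c(A,B)\le t.$$
Otherwise, parts (a) and (b) of Lemma 6.1 would produce two minimizers contradicting part (c). Parts (a) and (b) also show that $\mathcal M$ has a finite $s/2$-net $G_1,\dots,G_J$ for $d$. Define
$$w_i(B)=\max\{0,\,2-d(B,G_i)/s\},\qquad f_i=\frac{w_i}{\max\{1,\sum_jw_j\}},\qquad\phi_i=\frac{Ph_{G_i}-h_{G_i}}4.$$
The $f_i$ are Lipschitz for $d$ and take values in $[0,1]$.

By (5) and Lemma 6.1, with probability tending to one we have $e(A_n)\le s$ and $\min_id(A_n,G_i)\le s$. On this event, $\sum_if_i(A_n)=1$, and $f_i(A_n)>0$ implies $d_c(A_n,G_i)\le t$. Hence
$$\Big|(P-P_n)h_{A_n}-4\sum_if_i(A_n)P_n\phi_i\Big|\le\omega_n(t).$$
Off this event, the left-hand side is at most $2\sup_A|(P-P_n)h_A|$, whose $L_2$ norm is $O(n^{-1/2})$. By the Cauchy–Schwarz inequality, this part contributes $o(n^{-1/2})$ to the mean. So, for large $n$,
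$$4\sum_i\mathbb E[f_i(A_n)P_n\phi_i]\ge\frac{c_0}{2\sqrt n}.$$
By symmetry, the $i$-th expectation equals $\mathbb E[f_i(A_n)\phi_i(Z_1)]$. Take the largest one. ∎

*Proof of Theorem 4.1(ii).* Take $f$ and $\phi$ from Lemma 6.2, and let $F=f(A_n)$. This is a symmetric function of $Z_1,\dots,Z_n$ with values in $[0,1]$.

*Resampling.* Let $W=r^{-1/2}\sum_{i=1}^r\phi(Z_i)$. Then $\operatorname{Cov}(F,W)\ge c_1\sqrt{r/n}$ and $\mathbb EW^4\le3$. Put $\tau=5/c_1$ and $W'=W\mathbf 1\{|W|>\tau\}$, so that $\operatorname{Var}W'\le3/\tau^2$.

The sample contains at least $n/(2r)$ disjoint blocks of size $r$. The corresponding copies of $W'$ are independent and have the same covariance with $F$. Bessel's inequality therefore gives
$$|\operatorname{Cov}(F,W')|\le\frac{\sqrt6}\tau\sqrt{\frac rn}\le\frac{c_1}2\sqrt{\frac rn}.$$
The variable $F'=f(A(\{Z_{r+1},\dots,Z_{n+r}\}))$ is independent of $W$ and has the same mean as $F$. Hence
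$$\frac{c_1}2\sqrt{\frac rn}\le\operatorname{Cov}(F,W-W')=\mathbb E\big[(F-F')(W-W')\big]\le\tau\Lambda\,\mathrm{Res}_d(n,r).$$

*Adversarial changes.* For $r=1$, comparing both samples with $\{Z_2,\dots,Z_n\}$ gives $\mathrm{Res}_d(n,1)\le2\,\mathrm{Adv}_d(n,1)$, and the claim follows.

For $r\ge2$, put $q=\min\{\lfloor r/2\rfloor,\lfloor c_1\sqrt n/4\rfloor\}$ and $\delta=q/\sqrt n$. Form $T$ by replacing $Z_1,\dots,Z_q$ with independent draws from the probability measure $(1+\phi)P$. Then $|S_n\triangle T|\le r$. Expanding the density $\prod_{i\le q}(1+\phi(Z_i))$ gives
$$\mathbb Ef(A(T))-\mathbb EF=\sum_{k=1}^q\binom qk\alpha_k,\qquad\alpha_k=\mathbb E\big[F\phi(Z_1)\cdots\phi(Z_k)\big].$$
The products $\prod_{i\in I}\phi(Z_i)$ with $|I|=k$ are orthogonal and have norm at most $1$. So $\binom nk\alpha_k^2\le1$ by Bessel's inequality. Since $\binom qk\le q^k$ and $\binom qk/\binom nk\le(q/n)^k$, we obtain $\binom qk|\alpha_k|\le\delta^k$. Therefore
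$$\Lambda\,\mathrm{Adv}_d(n,r)\ge c_1\delta-\sum_{k\ge2}\delta^k\ge c_1\delta-2\delta^2\ge c_1\delta/2.$$
For large $n$, $\delta$ is at least a constant multiple of $\min\{1,r/\sqrt n\}$. ∎

Example 1 leaves open whether the linear rate holds for $d_h$ with a constant independent of $P$. It does not. We place the square of that example next to a circle, so that an adversary who switches the split of the square also forces a rotation of the split of the circle.

**Proposition 6.1.** *Let $K=2$ and $\alpha>2/3$. There is no constant $C$ such that $\mathrm{Adv}_{d_h}(n,r)\le C(r/\sqrt n)^\alpha$ for all $n$, all $r$ and all distributions on the unit ball of $\mathbb R^4$.*

*Proof.* Identify $\mathbb R^4$ with $\mathbb C^2$. Let $a=1/\pi$, let $N\equiv1\pmod4$ be large, and let $\varphi$ be a uniform angle. Define $Q_\varepsilon$ as the equal mixture of the uniform law on the four points $(a(\pm1\pm i),0)$ and the law of $(\varepsilon e^{iN\varphi},\frac12e^{i\varphi})$. It is invariant under the isometry
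$$\Gamma(z_1,z_2)=(iz_1,\,e^{i\pi/(2N)}z_2).$$

*Minimizers of $Q_0$.* A nontrivial partition with sign function $\sigma$ has cost $\mathbb E\|Z\|^2-\|\mathbb E\sigma Z\|^2/(1-(\mathbb E\sigma)^2)$. Let $x$ and $y$ be the means of $\sigma$ on the square and on the circle. We check the subsets of the square directly and use that arcs are extremal on the circle. This gives
$$\|\mathbb E\sigma Z\|^2\le\frac{a^2}4\Big(1-x^2+\cos^2\frac{\pi y}2\Big)\le\frac{a^2}4(2-x^2-y^2)\le\frac{a^2}2\big(1-(\mathbb E\sigma)^2\big).$$
Equality holds exactly when each cluster consists of two adjacent corners and a half-circle. So the minimizers are $\{\pm\frac a2(\omega,e^{i\theta})\}$ with $\omega^4=1$ and $\theta$ arbitrary.

*Minimizers of $Q_\varepsilon$.* Suppose $A_\varepsilon$ tends, as $\varepsilon\downarrow0$, to the minimizer of $Q_0$ with parameters $(\omega,\theta)$. Dominated convergence gives
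$$\frac{(Q_\varepsilon-Q_0)h_{A_\varepsilon}}\varepsilon\to-\frac a2\,\mathbb E\big[\operatorname{sign}\cos(\varphi-\theta)\operatorname{Re}(\bar\omega e^{iN\varphi})\big]=-\frac a{\pi N}\operatorname{Re}(\bar\omega e^{iN\theta}).$$
If $A_\varepsilon\in\mathrm{Opt}(Q_\varepsilon)$, then $(Q_\varepsilon-Q_0)h_{A_\varepsilon}\le(Q_\varepsilon-Q_0)h_G$ for every $G\in\mathrm{Opt}(Q_0)$. So each limit point of these minimizers has $e^{iN\theta}=\omega$. It is thus one of the $2N$ clusterings
$$G_k=\Gamma^k\{\pm\tfrac a2(1,1)\},\qquad k\bmod2N.$$

*Their loss functions.* On the square, $h_{G_k}$ does not depend on $k$. On the circle, it equals a constant minus $\frac a2|\cos(\varphi-\frac{k\pi}{2N})|$. If $k-l$ is odd, the Fourier coefficient at frequency two shows that $Q_0|h_{G_k}-h_{G_l}|=\Omega(1/N)$.

Put $g_A=h_{\Gamma A}+h_{\Gamma^{-1}A}-2h_A$. By invariance, $Q_\varepsilon g_A=0$ for every $A$. The function $g_{G_k}$ vanishes on the square. On the circle it is $O(N^{-2})$, except on arcs of total length $O(1/N)$, where it is $O(1/N)$. Hence $Q_0g_{G_k}^2=O(N^{-3})$.

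Let $t=N^{-3}$. Fix $\varepsilon>0$ so small that these two estimates hold for $P=Q_\varepsilon$, and that every minimizer of $P$ is within $t/2$ of some $G_k$ in $d_c$. By (5), with probability tending to one, every element of $\mathrm{Opt}_{\sqrt n}(S_n)$ is within $t$ of some $G_k$.

*The adversary.* On this event,
$$P_ng_{A_n}\le\max_kP_ng_{G_k}+4\sum_k\xi_n(G_k,t).$$
We bound the first term by the central limit theorem and a union bound, and the second by Lemma 3.1 and Markov's inequality. For large $n$, with probability at least $1/2$, the event holds and
$$S_n(h_{\Gamma A_n}-h_{A_n})\le S_ng_{A_n}\le\lambda:=C_2N^{-3/2}\sqrt{n\log N},$$
where $C_2$ is absolute. The first inequality uses the optimality of $A_n$.

Let $A_n$ be within $t$ of $G_k$. Form $T$ by inserting $r=\lceil4\lambda\rceil\le\sqrt n$ copies of $z_0=(i^{k+1},0)$, and let $B\in\mathrm{Opt}(T)$ be within $t$ of $G_l$. The value $h_{G_l}(z_0)$ is $1+a^2/2$ if $l-k$ is even, and is smaller by $a$ if $l-k$ is odd. If $l-k$ were even, we would have
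$$T(h_{\Gamma A_n}-h_B)\le\lambda-r(a-8t)<0,$$
contradicting the optimality of $B$. So $l-k$ is odd, and $d_h(A_n,B)=\Omega(1/N)$.

We have shown that $\mathrm{Adv}_{d_h}(n,r)=\Omega(1/N)$ while $r/\sqrt n=O(N^{-3/2}\sqrt{\log N})$, with absolute constants. Letting $N\to\infty$ proves the claim. ∎

## 7 Conclusions

For a diffuse distribution with several optimal clusterings, $r$ adversarial changes move the $K$-means solution by order $\min\{1,r/\sqrt n\}$, and redrawing $r$ samples moves it by order $\sqrt{r/n}$. These orders are the same for losses, centers and partitions, and for finite and infinite sets of minimizers. Comparisons of overlapping samples should therefore be normalized by $\sqrt{r/n}$. Whatever the overlap, the expected normalized instability tends to zero exactly when the minimizer is unique.

Our results concern global minimizers, and the constants in the lower bounds are not explicit. We have also not determined the best exponent of $r/\sqrt n$ that holds for $d_h$ uniformly over all distributions. Propositions 4.1 and 6.1 place it between $1/2$ and $2/3$.

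**References**

[1] A. Rakhlin and A. Caponnetto. Stability of $K$-means clustering. In *NIPS*, 2006.

[2] A. Caponnetto and A. Rakhlin. Stability properties of empirical risk minimization over Donsker classes. *Journal of Machine Learning Research*, 7:2565–2583, 2006.

[3] A. Ben-Hur, A. Elisseeff, and I. Guyon. A stability based method for discovering structure in clustered data. In *Pacific Symposium on Biocomputing*, 2002.

[4] U. von Luxburg. Clustering stability: an overview. *Foundations and Trends in Machine Learning*, 2010.

[5] S. Ben-David, U. von Luxburg, and D. Pál. A sober look at clustering stability. In *COLT*, 2006.

[6] S. Ben-David, D. Pál, and H. U. Simon. Stability of $k$-means clustering. In *COLT*, 2007.

[7] D. Pollard. A central limit theorem for $k$-means clustering. *Annals of Probability*, 10, 1982.

[8] O. Shamir and N. Tishby. Stability and model selection in $k$-means clustering. *Machine Learning*, 80, 2010.

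[9] C. Levrard. Nonasymptotic bounds for vector quantization in Hilbert spaces. *Annals of Statistics*, 43, 2015.

[10] P. Escande. On the concentration of the minimizers of empirical risks. arXiv:2304.00809, 2023.

[11] R. Li and J. Cao. The condition-number principle for prototype clustering. arXiv:2604.07744, 2026.

[12] B. I. P. Rubinstein and A. Simma. On the stability of empirical risk minimization in the presence of multiple risk minimizers. arXiv:1002.2044, 2010.

[13] V. Iverson, G. Kamath, A. Mouzakis, and A. Smith. Robust statistical estimators with bounded empirical sensitivity. arXiv:2605.21860, 2026.

[14] G. Biau, L. Devroye, and G. Lugosi. On the performance of clustering in Hilbert spaces. *IEEE Transactions on Information Theory*, 54, 2008.

[15] A. Maurer. A vector-contraction inequality for Rademacher complexities. In *ALT*, 2016.

[16] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

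[17] J. Kim and D. Pollard. Cube root asymptotics. *Annals of Statistics*, 18, 1990.

[18] W.-K. Mak, D. P. Morton, and R. K. Wood. Monte Carlo bounding techniques for determining solution quality in stochastic programs. *Operations Research Letters*, 24, 1999.

[19] S. J. Szarek. On the best constants in the Khinchin inequality. *Studia Mathematica*, 58, 1976.

[20] S. Graf and H. Luschgy. *Foundations of Quantization for Probability Distributions*. Springer, 2000.

[21] M. Telgarsky and A. Vattani. Hartigan's method: $k$-means clustering without Voronoi. In *AISTATS*, 2010.
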